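# When Is the Truth in the Eye of the Beholder? Patience, Randomization and Rational Learning in Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Nyarko (1998) observed that a player's "true" strategy depends on how much of her randomization is written into her type. The standard reply is that a player with continuously distributed preferences is almost never indifferent, and so never randomizes. We examine this reply in repeated games with finite action sets, perfect monitoring and type-independent beliefs. It is valid for every belief at discount factors below 1/2. It fails for some beliefs at every discount factor above 1/2, even when stage payoffs and the discount factor have a joint density.

Our main theorem shows that, for patient players, the failure occurs in equilibrium. Fix a completely mixed action profile. Let private stage payoffs range over compact sets on which this profile is strictly better than given punishments and strictly worse than a given lottery. Let private discount rates range over any compact positive interval. If periods are short enough, there are strategies, each depending only on its owner's preferences, that form an exact Nash equilibrium of every realized game and play the mixed profile at all but an arbitrarily small fraction of dates. Under every independent common prior on these sets, the players learn to predict each other's true behavior.

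For discount factors below 1/2, by contrast, an independent prior with a density permits both optimization and prediction exactly when almost every realized game has an equilibrium with a deterministic path.

JEL Classification Numbers: C72, C73, D82, D83.

Keywords: Bayesian learning, mixed strategies, purification, types, repeated games.

## 1. Introduction

A player who tosses a coin can be described as one type who randomizes, or as two types who do not. Nyarko (1998) showed that much of the theory of rational learning depends on this choice. The absolute continuity hypothesis of Kalai and Lehrer (1993) and the prediction property of Nachbar (1997) can hold under one description and fail under the other. He proposed the axiom TIGER, which asks that conclusions be invariant to such reformulations, and argued for theorems about beliefs in place of theorems about true strategies.

His example has known payoffs, and this invites an objection going back to Harsanyi (1973). If preferences are private and continuously distributed, indifference should have probability zero. Each player would then have one optimal plan, and that plan would be the truth under every formulation. The same reasoning makes mixed equilibria look unlearnable, since a random forecast cannot be an accurate prediction of a deterministic choice (Jordan (1993), Foster and Young (2001)). The objection seems strongest when discount factors are private too. One would not expect future rewards to compensate a player exactly when nobody knows how she discounts them.

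This paper asks whether the objection is right. There are three main results.

First, the objection is right for all beliefs when the discount factor is below 1/2, and the number 1/2 is sharp (Theorem 5.1). Above it, a single belief can make an open set of pairs of stage payoffs and discount factors exactly indifferent.

Second, among patient players such indifference can be sustained in equilibrium, and the resulting randomization can be learned (Theorem 6.1). Under a strict individual rationality condition and a Pareto condition, we construct strategies that depend only on a player's own preferences and form an exact Nash equilibrium for every realization of those preferences. Every type plays a prescribed completely mixed action at nearly all dates. Under any independent common prior, forecasts converge to true behavior with probability one. Thus exact optimization, continuously distributed preferences, persistent randomization, prediction and Nash equilibrium in true strategies can all hold together. The conditions are met near almost every small perturbation of matching pennies.

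Third, for discount factors below 1/2 we determine which games can be learned (Theorem 6.3). Up to a null set, they are the games having an equilibrium with a deterministic path, and one system of beliefs learns them all. This characterization fails on an open set of games once two of the players are patient (Proposition 6.4).

Section 2 gives the example behind the threshold, and Section 3 discusses earlier work. Section 4 sets out the model. Sections 5 and 6 state the results, and Section 7 concludes. Appendix A contains further examples and Appendix B the proofs.

## 2. An Example to Illustrate the Main Idea

**Example 2.1.** Player A faces a repeated prisoner's dilemma at dates $t=0,1,\dots$. Her actions are $+1$ (defect) and $-1$ (cooperate), and B's actions are C and D. Her stage payoff is $u$ and her discount factor is $\delta$. Assume that $+1$ is strictly dominant and that $c=u(+1,\mathrm C)-u(+1,\mathrm D)>0$.

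Fix $\pi\in(0,1)$, and write $x_t$ for A's action at date $t$. Her belief about B is as follows.

- Until his first D, B plays C with probability $\pi$ at each date. Let $T$ be the date of the first D.
- At date $T+1+s$, for $0\le s\le T$, B plays C with probability $\frac12-\frac18k_{s,T}\,\pi^sx_sx_T$. Here $k_{s,T}=2$ if $s<T$, and $k_{T,T}=1$.
- After that, B plays C with probability $\frac12$.

This belief does not involve $u$ or $\delta$. A's actions after date $T$ do not affect B, so she then defects. What remains is the sequence $x_0,x_1,\dots$ that she follows while B has played only C. Put

$$\lambda=\delta\pi,\qquad X=\sum_{t\ge0}\lambda^tx_t .$$

Let $2d>0$ be her one-period gain from defecting when B cooperates with probability $\pi$. We have $\Pr(T\ge t)=\pi^t$ and $\Pr(T=t)=(1-\pi)\pi^t$. So, up to a term independent of $x$, her expected discounted sum of payoffs is

$$dX-\frac{c\delta(1-\pi)}8\sum_{s\le t}k_{s,t}\lambda^{s+t}x_sx_t\;=\;dX-\frac{c\delta(1-\pi)}8X^2 .$$

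This is maximized at $X^*=4d/(c\delta(1-\pi))$.

Suppose that $\lambda>1/2$. The interval $[-1/(1-\lambda),1/(1-\lambda)]$ is the union of its images under $X\mapsto\pm1+\lambda X$, so each of its points is the value of some sequence. The two images overlap where $|X|\le(2\lambda-1)/(1-\lambda)$. Hence cooperation and defection are both optimal at date 0 whenever

$$\frac{4d}{c\delta(1-\pi)}<\frac{2\delta\pi-1}{1-\delta\pi}.\tag{1}$$

Three features of the example matter later.

a. Condition (1) defines an open set of pairs $(u,\delta)$. All these types can toss a coin at date 0. Whether they "truly" randomize depends on whether the coin is counted as part of the type.

b. Any one sequence is optimal for only a null set of these types. But there are uncountably many sequences, and each type selects those that suit her.

c. Nobody else needs to know $\delta$ in advance. The player's own later choices make her compensation exact.

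## 3. Further Comments and Related Literature

Jordan (1995) proves that beliefs converge to Nash equilibrium under independent common priors. Kalai and Lehrer (1993) obtain convergence of true play under absolute continuity. Nachbar (1997, 2005) shows that prediction and optimization conflict on sufficiently rich sets of strategies.

The closest paper to ours is Foster and Young (2001). They fix the discount factors and show that prediction fails for sufficiently small continuous perturbations of games like matching pennies. Theorem 6.1 takes the limits in the other order: it fixes the payoffs and lets the players become patient. Our Proposition 6.2 is a version of their argument, included to mark the limit of that theorem.

Earlier positive results use other assumptions. Noguchi (2015) allows approximate optimization. Norman (2022) weakens the learnability requirement and obtains results for a class that includes coordination games. Wyeth, Hutter, Leike and Taylor (2025) obtain a grain of truth for a countable class of strategies. In Theorem 6.1 optimization is exact, all preference parameters may have a joint density, and the behavior that is learned is random.

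Cavounidis, Ghosh, Hörner, Solan and Takahashi (2025) study strategies that are optimal for a whole interval of discount factors. Such a strategy can mix only among actions that are myopically equivalent. Our strategies escape this restriction because each depends on its owner's discount factor. They are ex post equilibria, in the spirit of Hörner and Lovo (2009), who treat finitely many types. Maor and Solan (2014) study grim-trigger cooperation with private discount factors. Bhaskar, Mailath and Morris (2008) study purification by shocks drawn afresh at each date, whereas preferences here are drawn once.

Several of our tools are borrowed:

- Example 2.1 combines a quadratic score (Brier (1950)) with non-unique expansions in non-integer bases (Erdős, Joó and Komornik (1990)).
- The role of 1/2 in filling an interval with discounted averages is familiar from Sorin (1986).
- Compensating a randomizing player through continuation play, at a known discount factor, is due to Fudenberg and Maskin (1986).
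- We use quotas as in Jackson and Sonnenschein (2007), jointly controlled lotteries as in Aumann and Maschler (1995), and unbiased random truncation as in simulation (Rhee and Glynn (2015)).

What is new is exact compensation for a continuum of discount factors at once, by a scheme whose operation becomes predictable.

## 4. The Repeated Game

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$. Actions are publicly observed. A path is $z=(z_0,z_1,\dots)$, and $z(t)$ is the history before date $t$.

Player $i$'s *attribute vector* is $\theta_i=(u_i,\delta_i)\in\mathbb R^A\times(0,1)$. Writing $\mathbf 1_a$ for the point mass at $a$, her payoff is

$$U_i(\theta_i,z)=u_i\cdot M_z(\delta_i),\qquad M_z(\delta)=(1-\delta)\sum_{t\ge0}\delta^t\mathbf 1_{z_t}.$$

Her minmax value against independent mixed actions is $v_i=v_i(u_i)$.

We use the model of Nyarko (1998). A *game* $g$ specifies:

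- independent types $\tau_i$, each of which includes $\theta_i$;
- a behavior strategy $f_i(\tau_i)$, measurable in $\tau_i$;
- for each $i$, a profile $f^i_{-i}$ of behavior strategies representing her belief about the others, the same for all her types.

Let $\nu(f)$ be the distribution of paths under a profile $f$. The *true* distribution of play is $\nu(f(\tau))$, and player $i$'s *subjective* distribution is $\nu(f_i(\tau_i),f^i_{-i})$. Let $\mu^*$ be the true joint distribution of $(\tau,z)$. The game has a *common prior* if each $f^i_j$ is the behavior strategy $f^*_j$ equivalent to the average of $f_j(\tau_j)$ over $\tau_j$. It is *diffuse* if each $\theta_i$ has a Lebesgue density.

**Definition 4.1.** The game $g$ satisfies

1. *optimization* if almost every type's strategy is a best response to her belief;
2. *local absolute continuity* if, $\mu^*$-almost surely, every $z(t)$ has positive subjective probability for every player;
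3. *(KL-T)* if, for almost every $\tau$, the true distribution is absolutely continuous with respect to each subjective distribution;
4. *Nachbar prediction* if it satisfies local absolute continuity and $\mu^*(\Omega_P)=1$.

Here $\Omega_P$ is the event that, for every player and every $k$, the distance between the true and subjective distributions of the next $k$ dates, given $z(t)$, tends to zero.

Equivalent formulations of a game differ only in how much private randomization is recorded in the types. They have the same beliefs and the same distribution of $(\theta,z)$. A formulation is *sparse* if $\tau_i=\theta_i$, and *comprehensive* if all types use pure strategies. A property obeys *TIGER* if it has the same truth value in equivalent formulations. Every game has formulations of both kinds, and properties 1 and 2 obey TIGER (Nyarko (1998), Propositions 5.1 and 6.1 and Lemma 6.2). In general, properties 3 and 4 do not.

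## 5. When Do Type-Reformulations Matter?

Given a belief, call an action *optimal* at a history if some optimal continuation strategy begins with it. A best response uses only optimal actions at histories of positive subjective probability.

**Theorem 5.1 (The threshold).** Fix the action sets and a player $i$.

**(a)** For every belief and every $\delta_i<1/2$, almost every $u_i$ has exactly one optimal action at every history.

**(b)** For every $\delta^0\in(1/2,1)$ there are a belief and a nonempty open set $O\subset\mathbb R^A$ such that every $(u_i,\delta_i)\in O\times[\delta^0,1)$ has two optimal actions at date 0.

All proofs are in Appendix B. Below the threshold, Nyarko's ambiguity disappears.

**Corollary 5.2.** Let $g$ be diffuse, with all discount factors below 1/2, and let it satisfy optimization and local absolute continuity. Then, almost surely, true play is a single path determined by $\theta$, and player $i$'s subjective distribution is determined by $\theta_i$. Neither depends on the formulation. On this class of games, (KL-T) and Nachbar prediction obey TIGER.

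## 6. Rational Learning

### 6.1. Patient players

The belief in Example 2.1 was not derived from rational behavior by B, and nothing was said about prediction. The main theorem supplies both.

Let $\alpha$ be a completely mixed action profile, regarded as a distribution on $A$. Let $\beta$ be any distribution on $A$. For each $i$, let $q^i$ be a mixed action profile of the other players, and let $\mathcal U_i\subset\mathbb R^A$ be a compact set such that

$$\max_{a_i}u_i(a_i,q^i)\;<\;u_i\cdot\alpha\;<\;u_i\cdot\beta\qquad\text{for all }u_i\in\mathcal U_i.\tag{2}$$

The inequalities are strict, so if they hold at one stage game they hold on a neighborhood of it. Example 8.1 verifies them for almost every game near matching pennies.

Let $J^0\subset(0,\infty)$ be any compact interval of discount rates. For a period length $\Delta>0$, put

$$\Theta_i=\mathcal U_i\times\{e^{-r\Delta}:r\in J^0\},\qquad \Theta=\prod_i\Theta_i .$$

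**Theorem 6.1 (Rational randomization can be learned).** Assume (2) and let $\varepsilon\in(0,1)$. For all sufficiently small $\Delta$ there are strategies $f_i(\theta_i)$, measurable in $\theta_i\in\Theta_i$, with the following properties.

**(a)** For every $\theta\in\Theta$, the profile $f(\theta)$ is a Nash equilibrium of the complete-information repeated game $\theta$.

**(b)** For every $\theta\in\Theta$, almost surely, the dates at which $f(\theta)(z(t))=\alpha$ have lower density at least $1-\varepsilon$.

**(c)** For every product prior on $\Theta$, the sparse game with these strategies and this common prior satisfies optimization and Nachbar prediction.

**(d)** In any comprehensive formulation of that game, $\mu^*(\Omega_P)=0$. If some player's discount factor has no atoms, (KL-T) fails in every formulation.

By (a), the true continuation strategies are an exact Nash equilibrium of the true game after every history that occurs. By (c) and (d), prediction violates TIGER even among diffuse common-prior games.

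The construction runs as follows. Quotas make a player's random choices cancel approximately. The remaining error depends on her discount rate, so it is recorded as a debt that is a *function* of that rate. Players report digits of their rates, and play is adjusted to repay the value and slope of the debt at the reported rates. The scheme promises a little more than any fixed path can deliver, and a false report can only forfeit part of this bonus.

Such a scheme would seem to need fresh digits at a steady pace, which would destroy prediction. To avoid this, the debt is regularly doubled or cancelled by a fair lottery. Expected payoffs are unchanged, but a new digit is now needed only after a record run of doublings. In the long intervals between records, players disclose their digits through vanishing biases in their randomization. Eventually each report is known before it is made.

The exceptional dates in (b) cannot be removed altogether.

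**Proposition 6.2.** Let $g$ be diffuse and satisfy optimization and local absolute continuity. Almost surely on $\Omega_P$, no stationary completely mixed profile is a cluster point, under pointwise convergence, of the true continuation strategies.

### 6.2. Impatient players

A path $y$ is the outcome of a Nash equilibrium of $\theta$ exactly when, for all $i$, all $s$ and all $a_i\ne y_{s,i}$,

$$U_i\big(\theta_i,(y_s,y_{s+1},\dots)\big)\;\ge\;(1-\delta_i)\,u_i(a_i,y_{s,-i})+\delta_iv_i .\tag{3}$$

Indeed, a deviator can secure $v_i$ and can be held to it. Let $\mathcal D$ be the set of $\theta$ for which such a path exists. It is closed in the space of attribute vectors, because the space of paths is compact.

**Theorem 6.3 (The learnable games).**

**(a)** Let $g$ satisfy optimization and local absolute continuity. Suppose that $g$ is either comprehensive, or diffuse with all discount factors below 1/2. Then $\theta\in\mathcal D$ almost surely on $\Omega_P$.

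**(b)** There are beliefs, depending only on the action sets, such that the following holds for Lebesgue-almost every $\theta\in\mathcal D$ and any best responses. True play is absolutely continuous with respect to each subjective distribution. Almost surely the players predict, and play coincides from some date on with a periodic Nash equilibrium path of $\theta$.

Consequently, a diffuse product prior with discount factors below 1/2 is compatible with optimization and Nachbar prediction if and only if it gives $\mathcal D$ probability one. With patient players, randomization enlarges the set of learnable games.

**Proposition 6.4.** For some three-player action sets there is a nonempty open product set of attribute vectors, disjoint from $\mathcal D$, on which strategies with properties (a) and (c) of Theorem 6.1 exist.

On this set, by Theorem 6.3(a), no comprehensive game satisfies both optimization and Nachbar prediction, whatever the beliefs. The construction is Example 8.2.

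## 7. Conclusion

For impatient players, continuous uncertainty about preferences makes true strategies unambiguous, and learning them requires an equilibrium with a deterministic path. For patient players it does neither. They can randomize forever in exact equilibrium and learn each other's probabilities. Whether they have then learned the truth still depends on whether their coin tosses are counted as part of their types.

The results have limits. The threshold 1/2 is sharp for indifference, but Theorem 6.1 uses discount factors close to one, and we do not know the least patience that its conclusions require. That theorem constructs one equilibrium and does not describe all of them. Its punishments are Nash threats and need not be subgame perfect.

## 8. Appendix A: Examples

**Example 8.1 (Perturbed matching pennies).** Let $x$ and $y$ be the probabilities of the two players' first actions. Near matching pennies, expected payoffs can be written

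$$u_1=v_1+c_1(x-x_1)(y-y_1),\qquad u_2=v_2-c_2(x-x_2)(y-y_2),$$

with $c_1,c_2>0$ and all $x_k,y_k$ near 1/2. The mixed action $y_1$ holds player 1 to $v_1$, and $x_2$ holds player 2 to $v_2$.

Outside a null set of games, $x_1\ne x_2$. Choose $x$ strictly between them, so that $x-x_1$ and $x_2-x$ have the same sign. Choose $y\in(0,1)$ so that $y-y_1$ and $y-y_2$ also have that sign. This gives an $\alpha$ with $u_i\cdot\alpha>v_i$ for both players. Moving $y$ further in the same direction gives $\beta$. So (2) holds on a neighborhood of the game. ■

**Example 8.2 (Proof of Proposition 6.4).** This example uses the proof of Theorem 6.1. Player 1 chooses a row and player 3 a column. Player 2 chooses 0 or 1, which does not affect the payoffs shown. Each entry gives $u_1=u_2$, then $u_3$.

| | OUT | guess LEFT | guess RIGHT |
|---|---|---|---|
| LEFT | 2, 0 | −3, 1 | −3, −3 |
| RIGHT | 2, 0 | −3, −3 | −3, 1 |
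| GIFT | −3, 20 | −3, −3 | −3, −3 |
| SAFE | 0, 0 | 0, −3 | 0, −3 |

Take $\delta_3=1/10$ and $\delta_1>2/3$. Note that $v_1=v_3=0$.

*No path satisfies (3).* Suppose one does. A date with (LEFT, OUT) or (RIGHT, OUT) must be followed by (GIFT, OUT). Otherwise player 3's discounted sum is at most $1/10+20/90<1$, while a correct guess earns 1.

So each payoff 2 to player 1 is followed by $-3$, and her other payoffs are nonpositive. Since $2-3\delta_1<0$, her continuation payoff is negative at any date where she does not play SAFE. She therefore always plays SAFE. Player 3 must then always stay OUT, and player 1 gains by playing LEFT, a contradiction. As $\mathcal D$ is closed, nearby attribute vectors also lie outside it.

*The equilibrium.* Run the construction of Theorem 6.1 for players 1 and 2, on the six profiles

$$A'=\{\text{LEFT, RIGHT, GIFT}\}\times\{0,1\}\times\{\text{OUT}\}.$$

In place of quotas, fill each segment with the following routines for player 1. During a routine, player 2 keeps a prescribed action.

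1. Choose LEFT or RIGHT with equal probabilities, then play the other one, then GIFT.
2. LEFT, GIFT.
3. RIGHT, GIFT.
4. GIFT.

Let $\alpha$ be the distribution obtained from the proportions $10:1:1:1$, with player 2's two actions used equally. Then $u_1\cdot\alpha=u_2\cdot\alpha=(44-39)/35>0$.

The count vectors of routines 2–4 span $\mathbb R^{A'}$. So every distribution near $\alpha$ can be produced within $O(1/\ell)$ in a segment of length $\ell$, whatever is chosen in routine 1. This is the only property of the quotas used for (a) and (c).

Let $w$ move unit mass from (GIFT, 0, OUT) to (LEFT, 0, OUT). Use LEFT and RIGHT as player 1's two symbols. In opening segments, follow each lottery, hint or report date by GIFT, and prescribe GIFT at the unused dates. Punish player 1 by guessing forever, and either of the others by SAFE forever. For short periods the proof then applies to players 1 and 2, on a neighborhood of their payoffs.

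Player 3 always stays OUT, and her stage payoffs are nonnegative. A guess earns $-1$ in expectation at the first date of routine 1, and $-3$ against GIFT. At any other date it earns at most 1 and forfeits a gift worth $20\delta_3=2$. These comparisons are uniformly strict, so they survive small changes in $\theta_3$. Her strategy does not depend on her type, so the proof of prediction is unchanged. ■

## 9. Appendix B: Proofs

**Proof of Theorem 5.1.** **(a)** Fix $\delta_i$ and a history. For a continuation strategy $s$, let $M(s)$ be the expectation of $M_z(\delta_i)$ over continuation paths when $s$ is played against the belief. The value $\max_su_i\cdot M(s)$ is convex in $u_i$, and $M(s)$ is a subgradient for each optimal $s$. Convex functions are differentiable almost everywhere, and there are countably many histories. Hence:

(★) For every $\delta_i$ and almost every $u_i$, at each history all optimal continuation strategies have the same $M(s)$.

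If $s$ begins with $a_i$, then $M(s)$ gives mass at least $1-\delta_i$ to the profiles in which $i$ plays $a_i$. When $\delta_i<1/2$, this can be true of only one action.

**(b)** In Example 2.1 choose $\pi$ with $\pi\delta^0>1/2$. Condition (1) holds at $\delta^0$ when $d/c$ is small, and it then holds at every larger $\delta$. If player $i$ has further actions, let the belief treat them as $-1$ and let $-1$ strictly dominate them. Let any further opponents be believed to play fixed actions. All the conditions on $u_i$ are open. ■

**Proof of Corollary 5.2.** Optimization and local absolute continuity hold in every formulation. By Theorem 5.1(a) and Fubini's theorem, almost every type plays the unique optimal action for $\theta_i$ at each history of positive subjective probability. This determines her subjective distribution. By local absolute continuity and induction on the date, it also determines the true path. Both (KL-T) and $\Omega_P$ are defined by these distributions. ■

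**Proof of Theorem 6.1.** Put $\ell=\lfloor\Delta^{-1/2}\rfloor$ and $L=\ell^2$. Divide time into *blocks* of $L$ dates, numbered $b=0,1,\dots$. Divide each block into $\ell$ *segments* of $\ell$ dates. Write $\delta_i=e^{-\rho_i/L}$. For small $\Delta$, every $\rho_i$ lies in the fixed interval $J=[\frac12\min J^0,\ \max J^0]$, whose length we denote by $|J|$.

If block $b$ consists of the profiles $a^0,\dots,a^{L-1}$, define

$$G_b(\rho)=(1-e^{-\rho/L})\sum_{t<L}e^{-\rho t/L}(\mathbf 1_{a^t}-\alpha).$$

Then

$$U_i(\theta_i,z)=u_i\cdot\alpha+\sum_{b\ge0}e^{-\rho_ib}\,u_i\cdot G_b(\rho_i).\tag{4}$$

*Step 1: Division with remainder.* Fix a closed disc $\mathbb D\subset\mathbb C$, centered on the real axis, with $J$ in its interior and $\sigma:=\min_{\mathbb D}\operatorname{Re}\rho>0$. Write $|\cdot|$ for the Euclidean norm on $\mathbb C^A$ and $\|\cdot\|$ for the supremum norm on $\mathbb D$. All functions of $\rho$ below are holomorphic near $\mathbb D$ and real for real $\rho$. The vector-valued ones have coordinates summing to zero.

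For $r\in J^n$ let

$$\omega_r(\rho)=\prod_i(\rho-r_i)^2 .$$

Every $\varphi$ has a unique decomposition $\varphi=R_r\varphi+\omega_rQ_r\varphi$, where $R_r\varphi$ is a polynomial of degree less than $2n$ and $Q_r\varphi$ is holomorphic. Hermite's formula, which allows coincident $r_i$, gives

$$R_r\varphi(\rho)=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}\frac{\varphi(\zeta)}{\omega_r(\zeta)}\,\frac{\omega_r(\zeta)-\omega_r(\rho)}{\zeta-\rho}\,d\zeta .$$

On $\partial\mathbb D$, $|\omega_r|$ is bounded away from zero uniformly in $r$, and the last quotient is a polynomial in $(\zeta,\rho,r)$. Using the maximum principle for $Q_r$, we obtain a constant $C$ such that

$$\begin{gathered}\|R_r\varphi\|\le C\|\varphi\|,\qquad \|Q_r\varphi\|\le C\|\varphi\|,\\ \|R_r\varphi-R_{r'}\varphi\|\le C|r-r'|_\infty\|\varphi\|,\qquad\|\omega_r-\omega_{r'}\|\le C|r-r'|_\infty .\end{gathered}\tag{5}$$

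Also $R_r(\psi\varphi)=R_r(\psi R_r\varphi)$ for scalar functions $\psi$.

Let $w=\beta-\alpha$, and define the *bonus* $\Phi(\rho)=\rho^{2n}w$. Then $\Phi-R_r\Phi=\omega_rw$. Put

$$\Lambda=\|2e^\rho\|>2,\qquad C_1=2+\sup_r\|\omega_rw\| .$$

For $\eta\in(0,1]$ and an integer $B=2^p\ge\Lambda$, set

$$\gamma=C\Lambda\eta+2CC_1|J|\Lambda/B,\qquad\gamma'=\gamma+\eta+C|w||J|/B .$$

By (2) and compactness, we can fix $\eta$ so small and $B$ so large that

$$\gamma\le1\quad\text{and}\quad2C\gamma'|u_i|\le u_i\cdot w\qquad\text{for all }i\text{ and }u_i\in\mathcal U_i.\tag{6}$$

*Step 2: Making payments.* Call a vector polynomial $P$ *admissible* if it has degree less than $2n$ and $\|P\|\le C\|\Phi\|+1$.

**Lemma 9.1.** For every $\xi>0$ there is $\kappa>0$ with the following property. To each admissible $P$ one can assign a function $m_P:[0,1]\to\mathbb R^A$, with coordinates summing to zero and $|m_P|\le\xi$. Suppose that segment $j$ of block $b$ has empirical distribution $\alpha+m_P(j/\ell)+O(1/\ell)$, uniformly for $j=2,\dots,\ell$. Then $\|G_b/\kappa-P\|\le\eta$ for all large $\ell$, uniformly in $P$.

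*Proof.* For smooth $m$, let $\hat m(\rho)=\rho\int_0^1e^{-\rho s}m(s)\,ds$. Take $m$ to be the $k$-th derivative of a smooth probability density supported in $(0,h)$. Integration by parts shows that $\hat m\to\rho^{k+1}$ uniformly on $\mathbb D$ as $h\to0$. Since $1/\rho$ is a uniform limit of real polynomials on $\mathbb D$, the constant 1 can be approximated too.

Admissible polynomials $P=\sum_kP_k\rho^k$ have bounded coefficients. We can therefore fix smooth real functions $m_0,\dots,m_{2n-1}$ with $\|\sum_kP_k\hat m_k-P\|\le\eta/2$ for all admissible $P$. Put $m_P=\kappa\sum_kP_km_k$, with $\kappa$ small enough that $|m_P|\le\xi$.

Within segment $j$, each weight in $G_b$ equals $(\rho/L)e^{-\rho j/\ell}(1+O(1/\ell))$. The first segment contributes $O(1/\ell)$. So $G_b$ differs by $O(1/\ell)$ from a Riemann sum for $\hat m_P$, and $\|G_b-\hat m_P\|=O(1/\ell)$ uniformly in $P$. For large $\ell$ this is at most $\kappa\eta/2$. //

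Choose $\xi<(\varepsilon/8)\min_a\alpha(a)$ so small that $2\xi|u_i|$ is less than the gap in the first inequality of (2), for all $i$ and $u_i\in\mathcal U_i$. This fixes $\kappa$. Only $\ell$ remains to be taken large.

*Step 3: The strategies.* Each player labels two of her actions 0 and 1. Her *bits* are those of a fixed binary expansion of $(\rho_i-\min J)/|J|$. Grouped $p$ at a time, they are her *digits* in base $B$.

The first segment of block $b$ contains the following dates, at which only 0 and 1 are allowed. At its other dates a fixed profile is prescribed.

- **Lottery.** Each player chooses 0 or 1 with equal probabilities. The lottery *succeeds* if the sum is even. Put $K_0=0$. For $b\ge1$, put $K_b=K_{b-1}+1$ after a success and $K_b=0$ otherwise.
- **Hint.** If $k^3\le b<(k+1)^3$ with $k\ge1$, each player plays her $k$-th bit with probability $\frac12+\frac1{4\sqrt k}$. In block 0 she uses equal probabilities.
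- **Report.** Let $N_b=1+\max_{c\le b}K_c$ and $N_{-1}=0$. If $N_b>N_{b-1}$, each player uses $p$ dates to report her $N_b$-th digit.

Let $r_b\in J^n$ be the vector of rates represented by the $N_b$ digits reported so far, followed by zeros. Define the *debt* by $D_0=0$ and

$$D_{b+1}=\begin{cases}2e^\rho\,(D_b+\Phi-G_b/\kappa)&\text{if the lottery of block }b+1\text{ succeeds},\\0&\text{otherwise.}\end{cases}\tag{7}$$

After the first segment of block $b$, the polynomial

$$P_b=R_{r_b}(\Phi+D_b)$$

is public. Lemma 9.2 below shows that it is admissible.

In each segment $j\ge2$, assign to each profile $a$ an integer quota within 1 of $\ell\,(\alpha+m_{P_b}(j/\ell))(a)$, with quotas summing to $\ell$. While every profile has quota left, the date is *free*: all actions are allowed, and the players use $\alpha$. Once some quota is exhausted, the remaining profiles are prescribed in a fixed order.

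The first player to take an action that is not allowed is punished by $q^i$ forever, with ties broken by index. She herself then plays a fixed action. This defines $f_i(\theta_i)$.

Call a history or a strategy *obedient* if it involves only allowed actions. An obedient player may lie in her reports and may use any probabilities.

*Step 4: The debt.*

**Lemma 9.2.** Along every obedient history:

(i) $\|R_{r_b}D_b\|\le\gamma$ and $\|D_b\|\le2C_1\Lambda^{K_b}$. In particular, $P_b$ is admissible.

(ii) $e^{-\rho b}\,u_i\cdot D_b(\rho)\ge-C|u_i|e^{-\sigma b}$ for all $\rho\in J$ and $u_i\in\mathcal U_i$.

(iii) If player $i$'s reports are truthful, $|D_b(\rho_i)|$ is bounded by a constant independent of $b$ and of the history.

*Proof.* (i) The claim is clear for $b=0$. Suppose it holds through block $b$. For $c\le b$, Lemma 9.1 shows that $Y_c=P_c-G_c/\kappa$ has norm at most $\eta$. Moreover

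$$\Phi-G_c/\kappa=\omega_{r_c}w-R_{r_c}D_c+Y_c,\tag{8}$$

which has norm at most $C_1$.

If the next lottery fails, then $D_{b+1}=0$. Otherwise let $K=K_{b+1}\ge1$. Iterating (7) gives

$$D_{b+1}=\sum_{k=1}^K(2e^\rho)^k\,(\Phi-G_{b+1-k}/\kappa).\tag{9}$$

Since $\Lambda>2$, this yields $\|D_{b+1}\|\le2C_1\Lambda^K$.

The function $D_b+\Phi-P_b$ is divisible by $\omega_{r_b}$. Hence $R_{r_b}D_{b+1}=R_{r_b}(2e^\rho Y_b)$, which has norm at most $C\Lambda\eta$. If $r_{b+1}\ne r_b$, then $K$ is a new record, so $N_b=K$ and $|r_{b+1}-r_b|_\infty\le|J|B^{-K}$. In either case (5) gives

$$\|R_{r_{b+1}}D_{b+1}\|\le C\Lambda\eta+2CC_1|J|(\Lambda/B)^K\le\gamma .$$

(ii) Let $r=r_b$ and $K=K_b$. If $K=0$ the debt is zero, so assume $K\ge1$. Put $S=(2e^\rho)^{-K}D_b$.

All the vectors $r_c$ share their first digits, so $|r_c-r|_\infty\le|J|/B$. By (8), each $\Phi-G_c/\kappa$ is within $\gamma'$ of $\omega_rw$. Since $|2e^\rho|\ge2$ on $\mathbb D$, formula (9), applied to $D_b$, gives

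$$S=\omega_r\,w\sum_{k=0}^{K-1}(2e^\rho)^{-k}+Y,\qquad\|Y\|\le2\gamma' .$$

For $\rho\in J$ the sum is at least 1. So by (5) and (6),

$$u_i\cdot Q_rS(\rho)\ge u_i\cdot w-2C\gamma'|u_i|\ge0 .$$

Also $R_rS=R_r\big((2e^\rho)^{-K}R_rD_b\big)$, so $\|R_rS\|\le C(2e^\sigma)^{-K}$ by (i). Because $\omega_r\ge0$ on $J$,

$$u_i\cdot D_b(\rho)\ge(2e^\rho)^K\,u_i\cdot R_rS(\rho)\ge-C|u_i|e^{(\rho-\sigma)K}.$$

The claim follows from $K\le b$ and $\rho>\sigma$.

(iii) Truthful reports put the $i$-th coordinate of $r_b$ within $|J|B^{-K_b}$ of $\rho_i$. Hence $\omega_{r_b}(\rho_i)\le|J|^{2n}B^{-2K_b}$. By (i), (5) and $B\ge\Lambda$,

$$|D_b(\rho_i)|\le\gamma+2CC_1|J|^{2n}.\quad//$$

*Step 5: Proof of (a).* Fix $\theta$, and let player $i$ use any obedient strategy against $f_{-i}(\theta_{-i})$. Some other player randomizes evenly in each lottery, so each lottery succeeds with conditional probability 1/2. Taking expectations in (7),

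$$\mathbb E\,G_b=\kappa\,\big(\Phi+\mathbb E\,D_b-e^{-\rho}\,\mathbb E\,D_{b+1}\big).$$

Substituting in (4), the debts telescope. Her expected payoff is

$$u_i\cdot\alpha+\kappa\,\frac{u_i\cdot\Phi(\rho_i)}{1-e^{-\rho_i}}-\kappa\lim_{b\to\infty}e^{-\rho_ib}\,\mathbb E\,[u_i\cdot D_b(\rho_i)].\tag{10}$$

The limit exists because the series in (4) converges uniformly over paths. It is nonnegative by Lemma 9.2(ii), and it is zero under truthful reports by Lemma 9.2(iii). So all obedient truthful strategies give exactly the same payoff, and no obedient strategy gives more.

Now consider disobedience. From any date of an obedient path, the discounted distribution of future profiles is within $\xi+O(1/\ell)$ of $\alpha$. Indeed, discount weights are constant within a segment up to a factor $1+O(1/\ell)$. The opening segments and one incomplete segment have total weight $O(1/\ell)$, and every other segment meets its quotas.

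A disallowed action gives at most $\max_{a_i}u_i(a_i,q^i)+O(1/L)$. By the choice of $\xi$, for large $\ell$ this is less than the payoff from every obedient continuation, uniformly on $\Theta_i$. So any strategy is weakly improved by continuing obediently wherever it would first disobey. This proves (a).

*Step 6: Proof of (b).* For large $\ell$, each quota is at least $(1-\varepsilon/4)\ell\alpha(a)$. By the law of large numbers, the first $\lfloor(1-\varepsilon/2)\ell\rfloor$ dates of a segment $j\ge2$ are all free with conditional probability tending to one, uniformly over histories. So for large $\ell$ the conditional expected fraction of free dates in every block is at least $1-\varepsilon$. The strong law for bounded martingale differences gives (b).

*Step 7: Proof of (c).* The strategy $f_i(\theta_i)$ is a best response to every $f_{-i}(\theta_{-i})$, and hence to their average. This is optimization. Almost surely, each realized history has positive probability both under $\mu^*$ and under $\nu(f(\theta))$. The probability of a history is a product of one factor for each player, so its subjective probabilities are positive too. This is local absolute continuity.

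For prediction, estimate each player's $k$-th bit by the majority of her hints in the blocks $k^3\le b<(k+1)^3$. There are at least $3k^2$ such hints, independent given $\theta$. By Hoeffding's inequality, the estimate is wrong with probability at most $e^{-3k/8}$.

The hints for the $N$-th digit are complete before block $(pN+1)^3$. A report of that digit requires $N-1$ consecutive successes. It therefore comes before that block with probability at most $(pN+1)^3\,2^{-(N-1)}$.

Both bounds are summable. By the Borel–Cantelli lemma, almost surely all but finitely many reports equal estimates that were already public.

Let $f^\circ$ follow the rules of Step 3, except that hints use equal probabilities and reports are the estimates, or zero if these are incomplete. This profile does not depend on types. The bias in the hints vanishes, so

$$X_t:=\sum_j\big|f_j(\theta_j)(z(t))-f_j^\circ(z(t))\big|_1\to0\qquad\mu^*\text{-almost surely.}$$

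We use the following fact (Blackwell and Dubins (1962), Theorem 2): if uniformly bounded random variables $X_t$ tend to zero almost surely and $(\mathcal F_t)$ is a filtration, then $\mathbb E[X_t\mid\mathcal F_t]\to0$ almost surely.

Under a product prior, $f_j^*(z(t))=\mathbb E[f_j(\theta_j)(z(t))\mid z(t)]$. The fact gives $f^*_j(z(t))-f_j^\circ(z(t))\to0$, and therefore

$$X'_t:=\sum_j\big|f_j(\theta_j)(z(t))-f_j^*(z(t))\big|_1\to0\qquad\text{almost surely.}$$

Coupling date by date, the total variation distance between the true and subjective distributions of the next $k$ dates is at most

$$\mathbb E\,[X'_t+\dots+X'_{t+k-1}\mid\theta,z(t)].$$

By the same fact, this tends to zero almost surely. So $\mu^*(\Omega_P)=1$.

*Step 8: Proof of (d).* Free dates occur infinitely often, and at them beliefs equal $\alpha$. In a comprehensive formulation true actions are deterministic, so prediction fails almost surely.

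Runs of successes are almost surely unbounded, so every digit is eventually reported. The true distribution therefore gives probability one to the event that $j$'s reports converge to $\rho_j$. For $i\ne j$, the subjective distribution of a type $\tau_i$ gives this event positive probability for at most countably many values of $\rho_j$. If $\rho_j$ has no atoms, independence of types implies that (KL-T) fails. ■

**Proof of Proposition 6.2.** Suppose that, along a subsequence of dates, the true continuation strategies converge to the repetition of a completely mixed $\alpha$. In the limit every finite history has positive probability. So on $\Omega_P$ the continuation beliefs converge to the same profile.

Far along the subsequence, player $i$ gives positive probability to each first action $a_i$. The strategy that plays $a_i$ and then follows her true continuation is therefore optimal. Its vector $M(s)$ converges to $(1-\delta_i)(\mathbf 1_{a_i}\otimes\alpha_{-i})+\delta_i\alpha$. These limits differ across $a_i$, which contradicts (★) for almost every $\theta_i$. ■

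The proof of Theorem 6.3 uses one more lemma.

**Lemma 9.3.** Let all players use best responses. Suppose that, for each player, every $z(t)$ has positive subjective probability, and for each $k$ the subjective probability of $z(t+k)$ given $z(t)$ tends to one. Then every cluster point $y$ of the paths $(z_t,z_{t+1},\dots)$ satisfies (3).

*Proof.* Let the paths starting at $t_m$ converge to $y$. Player $i$'s optimal value at $z(t_m+s)$ converges to the left side of (3). She could instead play $a_i$ and then best-respond myopically, earning at least $v_i$ in expectation at each later date. In the limit this gives at least the right side. //

**Proof of Theorem 6.3.** **(a)** True play given $\tau$ is deterministic, by definition in the first case and by Corollary 5.2 in the second. So Lemma 9.3 applies almost surely on $\Omega_P$.

**(b)** Call a path *strict* for $\theta$ if (3) holds with slack bounded away from zero. The set of $\theta$ having a strict path is open.

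*Almost every $\theta\in\mathcal D$ has a strict periodic path.* Discard the null set on which some $u_i$ takes the same value twice. Let $y$ satisfy (3), and put

$$S_s(\delta)=\sum_{k\ge0}\delta^k\big(u_i(y_{s+k})-v_i\big).$$

Equilibrium continuation payoffs are at least $v_i$, so $S_s(\delta_i)\ge0$ for all $s$. Comparing coefficients, for $\delta'>\delta_i$,

$$S_s(\delta')=S_s(\delta_i)+(\delta'-\delta_i)\sum_{k\ge1}(\delta')^{k-1}S_{s+k}(\delta_i)\ge S_s(\delta_i).$$

Inequality (3) says that $\delta_iS_{s+1}(\delta_i)\ge d$, where $d=u_i(a_i,y_{s,-i})-u_i(y_s)$ takes finitely many nonzero values. Hence

$$\delta'S_{s+1}(\delta')\ge(\delta'/\delta_i)\max(d,0)>d .$$

So $y$ becomes strict when all discount factors rise. On each line along which the discount factors rise by equal amounts, at most one point of $\mathcal D$ lacks a strict path. By Fubini's theorem these points form a null set.

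Given a strict $y$ and an integer $k$, choose $s<s'$ at which the next $k$ profiles agree, and repeat $y_s,\dots,y_{s'-1}$ forever. Every string of $k$ consecutive profiles in the new path occurs in $y$. For large $k$ the new path is therefore strict.

*The beliefs.* List all triples consisting of a periodic path $y$, completely mixed rational punishments $(q^i)_i$, and an integer $m\ge2$. Beliefs pass through one *phase* for each triple in turn.

At date $s=0,1,\dots$ of a phase, each opponent is believed to follow $y_s$, except that with probability $2^{-s}/m$ she chooses uniformly. The phase ends when play first differs from $y$. For the next $m$ dates player $i$ expects $q^i$, and then the next phase begins. These beliefs give every action positive probability.

Let $\theta$ have a strict periodic path $y$, with slack at least $2\chi>0$. Consider a triple containing $y$, with $\max_{a_i}u_i(a_i,q^i)\le v_i+\chi$ for all $i$. At any date of its phase, following $y$ gives at least the left side of (3) minus $O(1/m)$. Deviating gives at most the right side plus $\chi+O(1/m+\delta_i^m)$. For large $m$, no best response ever ends this phase.

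Play therefore almost surely remains forever in this phase or an earlier one. There are countably many paths that do so. On each of them the believed probabilities of the opponents' actions have a positive product, since $\sum_s2^{-s}/m<\infty$. So the true distribution is purely atomic, and each of its atoms is an atom of every subjective distribution. This is absolute continuity.

Along such an atom $z$, the true and subjective conditional probabilities of $z$ given $z(t)$ tend to one. This gives prediction. By Lemma 9.3, the final cycle satisfies (3). ■
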